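# Dimensionality Reduction for Quantum Discriminant Analysis Becomes Uncomputable at Three Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeled classical data can be reduced to a size that depends only on the number of classes and the accuracy required. We study the same problem for classes described by density matrices. Let $d_k(\epsilon)$ be the least dimension in which any $k$ density matrices can be replaced by others that give the same optimal payoff, up to additive error $\epsilon$, in every two-outcome decision problem. This number is finite, and $d_2(\epsilon)=O(\epsilon^{-1/2})$. Using the theorem $\mathrm{MIP}^*=\mathrm{RE}$, we prove that $d_3(1/n)$ eventually exceeds every computable function of $n$. The hard classes are real and have condition number at most 4, and the replacement need not come from a quantum channel. It follows that no computable function of $\epsilon$ bounds the matrix size needed to embed three-dimensional real subspaces of the trace class with distortion $1+\epsilon$. It also follows that linear trace-norm inequalities in three density matrices are undecidable. The main step encodes arbitrarily many projective measurements in three states, with error bounds independent of dimension.

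## I. Introduction

Dimensionality reduction is useful in supervised learning because the information that separates a few classes is usually much smaller than the data. For $k$ Gaussian classes with a common covariance, linear discriminant analysis (LDA) keeps all of it in $k-1$ coordinates [1]. For arbitrary classical distributions, the posterior probabilities of the classes do the same. In neither case does the original dimension $N$ matter.

Cong and Duan [2] brought discriminant analysis to quantum computers by representing scatter and class covariance matrices as density matrices. Their algorithms discard eigenvalues below a threshold $1/\kappa_{\rm eff}$, so the matrices that remain have rank at most $\kappa_{\rm eff}$. In this regime, classical sampling algorithms compete up to polynomial factors [3]. This leaves a question that comes before any running time. Without a low-rank assumption, does a small number of quantum classes still have a small equivalent?

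Several obstructions are known. Limits on compression by quantum channels appear in [4, 5]. If any replacement is allowed, the question concerns subspaces of the trace class $S_1$. In the commutative case, every $k$-dimensional subspace of $L_1$ embeds in $\ell_1^d$ with distortion $1+\epsilon$ and $d=O(\epsilon^{-2}k\log k)$ [6]. Naor, Pisier and Schechtman [7] proved polynomial lower bounds for finite subsets of $S_1$. Regev and Vidick [8] used ideas from nonlocal games to construct $k$ points that need dimension $2^{\Omega(k)}$ at distortion $1+k^{-O(1)}$. They noted that no upper bound was known, and asked whether a constant number of points could need dimension exponential in a power of $1/\epsilon$. Both lower bounds grow with the number of matrices. For two matrices there is no obstruction, since every real two-dimensional normed space embeds in $L_1$ [9]. Heinävaara [10] proved that pairs of matrices have commutative models in the other Schatten norms as well.

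We show that the problem changes completely at the third class. For three classes, the dimension needed for accuracy $\epsilon$ outgrows every computable function of $1/\epsilon$. This settles the subspace version of the constant-size question of [8], with the smallest possible subspace dimension.

Our source of uncomputability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [11]. The idea of recovering measurements from trace norms is taken from [8], where each measurement outcome has its own matrix. Our contribution is to recover any number of measurements from three matrices.

Section II defines the problem and reviews the classical and two-class cases. Section III gives the encoding (Theorem 1) and the lower bound (Theorem 2). Section IV derives the consequence for classification (Theorem 3). Theorem 1 is proved in Appendix A, using four elementary lemmas from Appendix B.

## II. Review of Classical and Two-Class Reduction

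### Classification

Let $\rho=(\rho_1,\dots,\rho_k)$ be density matrices on $\mathbb C^N$. A classifier receives one state and answers $\pm1$. Let $\pm y_c$ be the payoff for that answer on class $c$, multiplied by the prior probability of the class. The optimal expected payoff is [12]

$$h_\rho(y)=\max_{-I\le O\le I}\sum_c y_c\operatorname{tr}(O\rho_c)=\Big\|\sum_c y_c\rho_c\Big\|_1. \tag{1}$$

The function $h_\rho$ determines the minimum error for separating any group of classes from the rest, under any priors and costs.

### Dimensionality Reduction

An *$\epsilon$-model of dimension $d$* for $\rho$ is a tuple $\tau$ of $k$ density matrices on $\mathbb C^d$ such that

$$|h_\tau(y)-h_\rho(y)|\le\epsilon\sum_c|y_c|\qquad\text{for all }y\in\mathbb R^k. \tag{2}$$

Let $d_k(\epsilon)$ be the least $d$ such that every $k$-tuple, of every finite dimension, has an $\epsilon$-model of dimension $d$. Any reduction procedure that preserves optimal payoffs produces a model, so lower bounds on $d_k$ apply to all such procedures.

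The functions $h_\rho$ are bounded and 1-Lipschitz on the $\ell_1$ unit ball. By the Arzelà–Ascoli theorem, finitely many of them approximate all the others within $\epsilon$. Hence $d_k(\epsilon)$ is finite.

For commuting classes, one can merge outcomes whose posterior vectors under the uniform prior lie in a common cell of $\ell_\infty$ diameter $\epsilon/k$. This gives a model of dimension $O_k(\epsilon^{-(k-1)})$.

Two quantum classes also have small classical models. The function $h_\rho$ is the support function of

$$\{(\operatorname{tr}O\rho_1,\operatorname{tr}O\rho_2):-I\le O\le I\},$$

a symmetric convex subset of $[-1,1]^2$ containing $\pm(1,1)$. Approximate this set within $\epsilon$ by an inscribed symmetric polygon with $O(\epsilon^{-1/2})$ vertices, including $\pm(1,1)$. Write the edges along one side, from $(-1,-1)$ to $(1,1)$, as $2(p_j,q_j)$. Then $p$ and $q$ are probability vectors, and the polygon has support function $\sum_j|y_1p_j+y_2q_j|$. This standard argument [9] gives

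$$d_2(\epsilon)=O(\epsilon^{-1/2}). \tag{3}$$

## III. Three Quantum Classes: Dimensionality Reduction

### Approach

We use the following form of the theorem of Ji, Natarajan, Vidick, Wright and Yuen [11].

**Fact ($\mathrm{MIP}^*=\mathrm{RE}$).** *From a Turing machine $\mathsf M$ one can compute a finite two-player game $\mathcal G_{\mathsf M}$ with rational question probabilities. If $\mathsf M$ halts, the game is won with certainty by projective measurements on a finite-dimensional maximally entangled state. Otherwise, every finite-dimensional strategy wins with probability at most $1/2$.*

The perfect strategies in [11] are projective and consistent. Their measurements therefore commute with the reduced state, and they remain perfect on the maximally entangled state with the same support.

We place the measurements of such a strategy on the edges of a graph, and use the graph as the off-diagonal part $C$ of a matrix $B-xD+zC$. At $z=0$, vertex $a$ has an eigenvalue proportional to $r_a(r_a-x)$. The eigenvalues of vertices $a$ and $b$ cross at $x=r_a+r_b$.

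The Taylor coefficients in $z$ of the trace norm are piecewise rational in $x$, and these crossings appear as poles. Each edge thus has its own pole. The second, third and fourth coefficients will force every accurate model to contain the measurements.

### Encoding Measurements in Three Classes

Let $P_1,\dots,P_g$ be projections on $\mathbb C^{N_0}$, partitioned into groups that each sum to $I$. After doubling $N_0$ we may assume that they are real, without changing the numbers $\operatorname{tr}(P_pP_q)/N_0$. Put $W_p=I-2P_p$.

> **Construction 1: Three classes from $g$ projections**
>
> *Step 1: Cycles.* Take $g$ oriented 4-cycles that share one vertex $o$ and are otherwise disjoint. Each directed edge $(a,b)$ carries an orthogonal matrix $U_{ab}$, with $U_{ba}=U_{ab}^T$. Put $W_p$ on the first edge of cycle $p$ and $I$ on its other edges.
>
> *Step 2: Wheels.* For each word $w=p$ or $w=pq$, including $w=pp$, let $o=o_0,o_1,\dots,o_L=o$ be the walk around the corresponding cycles. Add new vertices $v_0,\dots,v_{L-1},v_*$, and write $v_L=v_0$. For $0\le j<L$, add edges carrying
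> $$U_{v_jo_j}=I,\qquad U_{v_jo_{j+1}}=U_{v_jv_{j+1}}=U_{o_jo_{j+1}},\qquad U_{v_*v_j}=U_{o_0o_1}\cdots U_{o_{j-1}o_j}.$$
>
> *Step 3: Positions.* Number the vertices $1,\dots,m$ so that $v_0<v_1<v_*<v_{L-1}$ in every wheel. Choose rationals $1<r_1<\dots<r_m<2$ satisfying (G1) and (G2) below.
>
> *Step 4: Matrices.* With $\gamma=1/(3m)$, and summing over directed edges, put
> $$H=\operatorname{diag}(r_a)\otimes I,\quad D=H/N_0,\quad B=HD,$$
> $$Y=\gamma\sum_{(a,b)}|a\rangle\langle b|\otimes U_{ab},\quad C=D^{1/2}YD^{1/2}.$$
>
> *Step 5: Classes.* Output
> $$\rho_1=\frac{D+C}{\sum_a r_a},\qquad \rho_2=\frac{D-C}{\sum_a r_a},\qquad \rho_3=\frac{B}{\sum_a r_a^2}.$$

Since $\|Y\|\le1/3$, these are real density matrices with condition number at most 4.

The cycles contain no triangle, the closed walks never backtrack, and $L\ge4$. So the only triangles of the graph are

$$\{v_j,o_j,o_{j+1}\},\qquad\{v_j,v_{j+1},o_{j+1}\},\qquad\{v_*,v_j,v_{j+1}\}.$$

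Call $\{v_*,v_{L-1},v_0\}$ the *marked* triangle of $w$. The product around it is $W_p$ or $W_pW_q$. Call all other triangles *flat*; the product around each is $I$. Every edge lies in a flat triangle.

For an edge $e=\{i,j\}$, put $s_e=r_i+r_j>2$. The conditions in Step 3 are as follows.

**(G1)** The numbers $s_e$ are distinct.

**(G2)** For distinct vertices $a,b,c$ and edges $e,e',e''$, the equation

$$(s_e-r_a)(s_{e'}-r_b)(s_{e''}-r_c)=(s_e-r_b)(s_{e'}-r_c)(s_{e''}-r_a) \tag{4}$$

holds only if $e=e'=e''$ or $(e,e',e'')=(\{a,b\},\{b,c\},\{c,a\})$.

To see that they can be met, suppose (4) is a polynomial identity in $r$. Every factor is a linear form whose coefficients sum to 1, so the two lists of factors agree up to a permutation. That permutation has no fixed point, which leaves two possibilities. One gives $s_e=s_{e'}=s_{e''}$. The other gives $s_e+r_c=s_{e'}+r_a=s_{e''}+r_b$, and this common form must be $r_a+r_b+r_c$. These are the two allowed cases. Thus (G1) and (G2) exclude only finitely many hypersurfaces, and a search finds suitable $r_a$ from $g$ alone.

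The following theorem is proved in Appendix A.

**Theorem 1:** *From $g$ one can compute positive rationals $K_g,\theta_g$ with the following property. Suppose the classes of Construction 1 have an $\epsilon$-model of dimension $d$. Then there are a unit vector $\xi\in\mathbb C^d\otimes\mathbb C^d$ and positive operators $M_1,\dots,M_g$ on $\mathbb C^d$, summing to $I$ in the same groups as the $P_p$, such that*

$$\Big|\langle\xi|M_p\otimes M_q^T|\xi\rangle-\frac{\operatorname{tr}(P_pP_q)}{N_0}\Big|\le K_g\,\epsilon^{\theta_g}\qquad\text{for all }p,q. \tag{5}$$

The constants depend on neither $N_0$ nor $d$.

### Dimension Required for Three Classes

Consider a game with $g$ question–answer pairs in total for the two players. Compute a rational $\epsilon_g>0$ with $g^2K_g\epsilon_g^{\theta_g}<1/2$. Given a perfect strategy as in the Fact, apply Construction 1 to the first player's projections together with the transposes of the second player's. By Theorem 1, an $\epsilon_g$-model of dimension $d$ gives a strategy of local dimension $d$ that wins with probability greater than $1/2$.

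We now use self-reference, as in [11]. Let $F$ be computable and, without loss of generality, nondecreasing. The recursion theorem with parameters gives a computable sequence of machines $\mathsf M_1,\mathsf M_2,\dots$, each able to compute the whole sequence, that behave as follows.

Let $g_j$ be the number of question–answer pairs of $\mathcal G_{\mathsf M_j}$. Put $n_0=0$, and let $n_j$ be the least integer exceeding both $n_{j-1}$ and $1/\epsilon_{g_j}$. Machine $\mathsf M_j$ decides whether its own game has a strategy of local dimension $F(n_{j+1})$ that wins with probability greater than $1/2$. This is a decidable sentence about real numbers. The machine halts exactly when the answer is no.

If the answer were yes, $\mathsf M_j$ would not halt, and that strategy would contradict the Fact. So the answer is no, $\mathsf M_j$ halts, and its game has a perfect strategy. The resulting three classes have no $(1/n_j)$-model of dimension $F(n_{j+1})$. For $n_j\le n\le n_{j+1}$, it follows that

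$$d_3(1/n)\ge d_3(1/n_j)>F(n_{j+1})\ge F(n).$$

We have proved our main result.

**Theorem 2:** *For every computable function $F:\mathbb N\to\mathbb N$ and all sufficiently large $n$,*

$$d_3(1/n)>F(n). \tag{6}$$

*The bound is witnessed by three real, finite-dimensional density matrices, each with condition number at most 4.*

Repeating a class extends the bound to every $k\ge3$. By (3), it fails for $k=2$.

### Subspaces of the Trace Class

Nothing is gained by dropping positivity. Suppose arbitrary complex $d\times d$ matrices $\tau_1,\tau_2,\tau_3$ satisfy (2). Multiply them on the left by one unitary so that their sum is positive semidefinite. Then

$$\sum_c\big(\|\tau_c\|_1-\operatorname{Re}\operatorname{tr}\tau_c\big)\le6\epsilon.$$

The polar decomposition and the Cauchy–Schwarz inequality give

$$\big\|\tau_c-|\tau_c|\big\|_1^2\le2\|\tau_c\|_1\big(\|\tau_c\|_1-\operatorname{Re}\operatorname{tr}\tau_c\big).$$

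So the matrices $|\tau_c|/\|\tau_c\|_1$ form an $O(\sqrt\epsilon)$-model, and Theorem 2 applies.

**Corollary:** *For every computable $F$ and all sufficiently large $n$, some three-dimensional real subspace of $S_1$ has no linear embedding with distortion $1+1/n$ into the $F(n)\times F(n)$ matrices with the trace norm.*

## IV. Three Quantum Classes: Classification

One may also ask which combinations of optimal payoffs three classes can have. For rational weights $\beta_j$ and rational vectors $y^{(j)}\in\mathbb Q^3$, define

$$\operatorname{val}(\beta,y)=\sup_\rho\sum_{j=1}^J\beta_j\,h_\rho(y^{(j)}), \tag{7}$$

where $\rho$ ranges over triples of density matrices of all finite dimensions.

Suppose that (7) could be computed to any prescribed accuracy. Given a rational $\epsilon>0$, let the $y^{(j)}$ be an $\epsilon$-net of the $\ell_1$ unit sphere of $\mathbb R^3$. Let $\mathcal K\subset[0,1]^J$ be the set of attainable vectors $(h_\rho(y^{(j)}))_j$. For each $\beta$ in an $\epsilon$-net of the $\ell_1$ unit sphere of $\mathbb R^J$, enumerate rational triples until one is certified to be within $2\epsilon$ of (7).

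Let $\mathcal K_0$ be the convex hull of the vectors found. The support functions of $\mathcal K$ and $\mathcal K_0$ differ by at most $4\epsilon$ on that sphere. So every point of $\mathcal K$ is within $\ell_\infty$ distance $4\epsilon$ of $\mathcal K_0$. Every point of $\mathcal K_0$ is attained by a weighted direct sum of the triples found. Their total dimension is therefore a computable upper bound on $d_3(6\epsilon)$, contradicting Theorem 2.

Rescaling $\beta$ turns additive error 1 into any prescribed error, and a decision procedure would give approximations by bisection. Hence:

**Theorem 3:** *No algorithm approximates (7) within additive error 1 on all rational inputs. In particular, it is undecidable whether a given inequality*

$$\sum_j\beta_j\big\|y_1^{(j)}\rho_1+y_2^{(j)}\rho_2+y_3^{(j)}\rho_3\big\|_1\le\beta_0$$

*with rational coefficients holds for all triples of density matrices.*

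## V. Discussion

Two quantum classes have a classical model of size $O(\epsilon^{-1/2})$, and any fixed number of commuting classes has a model of size polynomial in $1/\epsilon$. For three quantum classes a uniform finite bound still exists, but no computable one does. A computable guarantee of the form (2), independent of $N$, must therefore assume something about the classes. A rank bound, as in [2], is enough, because one can restrict to the joint support. A bound on the ratio of largest to smallest eigenvalue is not enough.

Our lower bound is a worst-case statement as $\epsilon\to0$, and the hard triple depends on $\epsilon$. It uses many linear combinations of the three classes. It therefore does not settle the version of the question in [8] that keeps only the pairwise distances among a constant number of points.

The proof also uses unequal eigenvalues of $D$ to separate the poles. We do not know what happens for three whitened classes, whose average is maximally mixed.

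## Appendix A: Proof of Theorem 1

A *constant* is a positive number computable from $g$. This includes the constants implicit in $O(\cdot)$ and in the word "bounded". A quantity is *negligible* if its absolute value is at most $K\epsilon^\theta$ for constants $K,\theta$. We write $\approx$ for a negligible difference, measured in trace norm for matrices. We may assume that $\epsilon$ is below any given constant, since otherwise (5) holds after enlarging $K_g$.

Objects from Construction 1 now carry a superscript $\circ$ and are called *original*. Plain letters refer to the model.

### 1. A normal form

From the model define

$$D'=\tfrac12\Big(\sum_a r_a\Big)(\tau_1+\tau_2),\quad C'=\tfrac12\Big(\sum_a r_a\Big)(\tau_1-\tau_2),\quad B'=\Big(\sum_a r_a^2\Big)\tau_3.$$

Since $-D'\le C'\le D'$, we have $C'=D'^{1/2}YD'^{1/2}$ for a Hermitian contraction $Y$. The traces of $D'$ and $B'$ equal the original ones. Writing $X_\pm$ for the positive and negative parts of $X$, we therefore have the following with $i=1$:

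$$\operatorname{tr}(xD'-B')_\pm\approx\sum_{a\ge i}r_a(x-r_a)_\pm\qquad(1\le x\le2). \tag{8}$$

Suppose (8) holds for some $i<m$. Put $X_0=r_iD'-B'$ and $X_1=r_{i+1}D'-B'$. Then

$$\operatorname{tr}(X_0)_+\approx0,\qquad\operatorname{tr}(X_1)_+\approx r_i(r_{i+1}-r_i)\approx\operatorname{tr}(X_0+X_1)_+.$$

Let $E_i$ be the positive spectral projection of $X_0+X_1$. It nearly maximizes both $\operatorname{tr}EX_0$ and $\operatorname{tr}EX_1$. Lemma 1 gives $E_iX_0\approx0$ and $E_iX_1\approx(X_1)_+$, so

$$E_iD'\approx\frac{(X_1)_+}{r_{i+1}-r_i},\qquad E_iB'\approx r_iE_iD'.$$

Thus $E_iD'$ is nearly Hermitian, with trace $\approx r_i$, and $E_i$ nearly commutes with $D'$ and $B'$. Delete their off-diagonal blocks with respect to $E_i$. The compressions to the complement of $E_i$ satisfy (8) with $i+1$. When $i=m$, (8) gives $B'\approx r_mD'$ and $\operatorname{tr}D'\approx r_m$ on the remaining space.

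We obtain orthogonal projections $E_1,\dots,E_m$ summing to $I$, and a positive matrix $D\approx D'$ that commutes with them. Adding $\epsilon I/d$, we may assume that $D$ is invertible. Put $H=\sum_ar_aE_a$ and $C=D^{1/2}YD^{1/2}$. Then $\operatorname{tr}(E_aD)\approx r_a$ and $HD\approx B'$. The Powers–Størmer inequality $\|D^{1/2}-D'^{1/2}\|_2^2\le\|D-D'\|_1$ [13] gives $C\approx C'$. Hence

$$f(x,z):=\|(H-x)D+zC\|_1\approx f^\circ(x,z)\qquad(1\le x\le2,\ -1\le z\le1). \tag{9}$$

The diagonal blocks of $C$ are negligible. Indeed, deleting off-diagonal blocks does not increase the trace norm, so

$$f(r_a,z)+f(r_a,-z)\ge2f(r_a,0)+2|z|\,\|E_aCE_a\|_1.$$

On the other hand, $f^\circ(x,z)=f^\circ(x,0)+O(z^2)$ for $1\le x\le2$. The reason is that the numbers $r_a(r_a-x)$ are separated by a constant and $C^\circ$ has zero diagonal blocks. Conjugation by $e^{zA}$, for a bounded anti-Hermitian $A$, therefore removes the term linear in $z$. Taking $z$ to be the square root of the error bound in (9) gives $E_aCE_a\approx0$.

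### 2. The second coefficient restricts the entries of $C$

Choose a joint eigenbasis of $H$ and $D$. For a basis vector $\alpha$ in block $a$, let $\mu_\alpha$ be its $D$-eigenvalue, and put $\lambda_\alpha(x)=\mu_\alpha(r_a-x)$.

Let $J_l$ be the middle third of $[r_l,r_{l+1}]$. For $x\in J_l$, let $f_n(x)$ be the coefficient of $z^n$ in $f(x,z)$. By (9) and Lemmas 3 and 4,

$$f_n(x)\approx f_n^\circ(x)\qquad(x\in J_l,\ n=2,3,4), \tag{10}$$

and

$$f_n(x)=\frac1n\sum_{\alpha_1,\dots,\alpha_n}\operatorname{sgn}[\lambda_{\alpha_1},\dots,\lambda_{\alpha_n}]\,C_{\alpha_1\alpha_2}\cdots C_{\alpha_n\alpha_1}. \tag{11}$$

Square brackets denote divided differences.

Fix $l$, and let $x_0$ be the midpoint of $J_l$. For $\alpha$ in block $a\le l$ and $\beta$ in block $b>l$, write

$$\lambda_\beta(x)-\lambda_\alpha(x)=\ell_{\alpha\beta}\big(1-\sigma_{\alpha\beta}(x-x_0)\big).$$

Here $\ell_{\alpha\beta}=\mu_\beta(r_b-x_0)+\mu_\alpha(x_0-r_a)$ is within constant factors of $\mu_\alpha+\mu_\beta$, and $\sigma_{\alpha\beta}=(\mu_\beta-\mu_\alpha)/\ell_{\alpha\beta}$ is bounded. Equation (11) becomes

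$$f_2(x)=\int\frac{d\nu_l(\sigma)}{1-\sigma(x-x_0)},$$

where the positive measure $\nu_l$ puts mass $2|C_{\alpha\beta}|^2/\ell_{\alpha\beta}$ at $\sigma_{\alpha\beta}$. Its total mass $f_2(x_0)$ is bounded.

The moments of $\nu_l$ are the Taylor coefficients of $f_2$ at $x_0$. By Lemma 3, those of bounded order differ negligibly from the original ones. The original measure is supported on the points $\sigma_e=1/(s_e-x_0)$, for edges $e=\{i,j\}$ with $i\le l<j$. Taking the product over these edges, we get

$$\int\prod_e(\sigma-\sigma_e)^2\,d\nu_l(\sigma)\approx0.$$

By Markov's inequality, all but a negligible mass of $\nu_l$ lies within a negligible distance of these points.

For fixed $a,b$, the number $\sigma_{\alpha\beta}$ is an invertible Möbius function of $\mu_\alpha/\mu_\beta$. It equals $\sigma_e$ when this ratio is $(s_e-r_b)/(s_e-r_a)$.

Define a *type* to be a triple $t=(a,b,e)$, where $e=\{i,j\}$ is an edge with $i<j$, and $a\ne b$ both lie in $[i,j]$. Its *color* is $e$ and its *frequency* is

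$$\omega_t=\log\frac{s_e-r_b}{s_e-r_a}.$$

For fixed $a,b$, different colors have different frequencies, by (G1). Apply the preceding concentration statement to every $l$ with $a\le l<b$. A pair that is not exceptional for any of these $l$ must select the same edge each time, and that edge then spans $[a,b]$.

Consequently there is a negligible $\delta>0$ with the following property. Call a pair $(\alpha,\beta)$ in blocks $a\neq b$ *bad* if $|\log(\mu_\alpha/\mu_\beta)-\omega_t|>\delta$ for every type $t=(a,b,e)$. Then

$$\sum_{\text{bad}}\frac{|C_{\alpha\beta}|^2}{\mu_\alpha+\mu_\beta}\approx0. \tag{12}$$

### 3. Reduction to finitely many rational functions

Round each $\log\mu_\alpha$ down to a multiple of $\delta$, obtaining $\hat\mu_\alpha$ and $\hat D$. For $t=(a,b,e)$, let $Y_t$ consist of the entries of $E_aYE_b$ with

$$|\log(\hat\mu_\alpha/\hat\mu_\beta)-\omega_t|\le2\delta.$$

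Split $Y_t$ into at most five *pieces* according to the value of this logarithm. Each piece is a Fourier coefficient of the periodic function $u\mapsto\hat D^{iu}E_aYE_b\hat D^{-iu}$, so it has operator norm at most 1. Also $Y_{(b,a,e)}=Y_{(a,b,e)}^\dagger$.

Replace $Y$ by $\sum_tY_t$, which has bounded norm. This deletes only diagonal blocks and bad entries, so it changes $C$ negligibly, by (12) and Lemma 2. Then replace $D$ by $\hat D$, which changes $D$, $HD$ and $C$ by $O(\delta)$ in trace norm.

We keep the same letters for the new objects. Equations (9)–(11) still hold. Treating the pieces separately also gives, in operator norm,

$$D^uY_tD^{-u}=\exp(u\omega_t)\,Y_t+O(\delta)\qquad(-1\le u\le1). \tag{13}$$

A *cycle* is a sequence $\mathbf t$ of types $t_k=(a_k,a_{k+1},e_k)$, $1\le k\le n$, with $a_{n+1}=a_1$. It is *balanced* if its frequencies sum to zero. Put $\varrho_1=1$ and $\varrho_{k+1}=\varrho_k\exp(-\omega_{t_k})$, and define

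$$\Phi_{\mathbf t}(x)=\varrho_1\cdots\varrho_n\,\operatorname{sgn}\big[\varrho_1(r_{a_1}-x),\dots,\varrho_n(r_{a_n}-x)\big].$$

We claim that, for $n=2,3,4$ and $x\in J_l$,

$$f_n(x)\approx R_n(x):=\frac1n\sum_{\mathbf t\ \text{balanced}}\Phi_{\mathbf t}(x)\operatorname{tr}(DY_{t_1}\cdots Y_{t_n}). \tag{14}$$

To see this, expand (11) into its boundedly many choices of pieces. For a given choice, the trace of $D$ times the product of the pieces is bounded. Both this trace and the contribution to (11) vanish unless the logarithms of the pieces sum to zero. For small $\delta$, that forces the cycle to be balanced.

If the logarithms do sum to zero, the ratios $\mu_{\alpha_k}/\mu_{\alpha_1}$ are fixed and lie within $O(\delta)$ of $\varrho_k$. The divided difference is homogeneous of degree $1-n$ and is smooth while its arguments avoid zero. So the contribution is that trace multiplied by $(\Phi_{\mathbf t}(x)+O(\delta))/n$. This proves (14).

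For the original classes, (14) is exact. There, $Y_t^\circ$ is the block $\gamma|a\rangle\langle b|\otimes U^\circ_{ab}$ when $t=(a,b,\{a,b\})$, and is zero for other types.

On $J_l$, the $\Phi_{\mathbf t}$ are finitely many rational functions with rational coefficients computable from $g$. On their span, each Laurent coefficient at a point $s_e$ is a computable linear combination of values on $J_l$. By (10) and (14), *the polar coefficients of $R_n|_{J_l}$ at each $s_e$ differ negligibly from the original ones.*

### 4. The fourth coefficient bounds the edge operators

Fix an edge $e=\{i,j\}$ with $i<j$, and write $s=s_e$. Put

$$\kappa_a=\frac1{s-r_a},\qquad Z_{ab}=\sqrt{\kappa_a\kappa_b}\;Y_{(a,b,e)},\qquad\psi(X)=\operatorname{tr}\big((s-H)DX\big),$$

with $Z_{ab}=0$ when $(a,b,e)$ is not a type. The functional $\psi$ is positive. By (13), its value on a product of boundedly many $Z_{ab}$ changes negligibly under cyclic rotation.

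For a function $\chi$ that is constant near each $\kappa_a$, define

$$Q_n(\chi)=\frac1n\sum_{a_1,\dots,a_n}\chi[\kappa_{a_1},\dots,\kappa_{a_n}]\,\psi(Z_{a_1a_2}\cdots Z_{a_na_1}).$$

Let $\chi_l$ be $-1$ near $\kappa_1,\dots,\kappa_l$ and $+1$ near the other $\kappa_a$. A cycle entirely of color $e$ is balanced and has $\varrho_k=\kappa_{a_k}/\kappa_{a_1}$. Since $\kappa_a(r_a-x)=(s-x)\kappa_a-1$, these cycles together contribute exactly

$$\frac{Q_n(\chi_l)}{(s-x)^{n-1}} \tag{15}$$

to $R_n$ on $J_l$.

For $n=2$, every balanced cycle has a single color. For $n=4$, we check that no cycle outside (15) has a triple pole at $s$. Write $\lambda_k=\varrho_k(r_{a_k}-x)$ and $\lambda_{kk'}=\lambda_k-\lambda_{k'}$. If all four signs agree on $J_l$, the divided difference vanishes. Otherwise, after relabeling, it equals

$$\frac{\pm2}{\lambda_{12}\lambda_{13}\lambda_{14}}\qquad\text{or}\qquad-\frac2{\lambda_{13}\lambda_{14}\lambda_{24}}-\frac2{\lambda_{13}\lambda_{23}\lambda_{24}}.$$

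Each factor is a nonzero affine function, and the three pairs in each denominator connect all four indices. A triple pole at $s$ therefore requires all four $\lambda_k(s)$ to agree. But consecutive $\lambda_k$ in the cycle agree only at $s_{e_k}$. By (G1), every color is then $e$.

Thus $Q_n(\chi_l)\approx Q_n^\circ(\chi_l)$ for $n=2,4$ and every $l$. Since $Q_n$ is linear and vanishes on constant functions, the same holds for every $\chi$ with bounded values.

Define the Hermitian operators

$$S_a=\sum_{b\ne a}\frac{Z_{ab}Z_{ab}^\dagger}{\kappa_a-\kappa_b}.$$

If $\chi$ is 1 near $\kappa_a$ and 0 near the other points, then $Q_2(\chi)\approx\psi(S_a)$.

Next let $\chi$ equal $\kappa_a$ near $\kappa_a$, for every $a$. Its divided differences at four points equal those of $\chi(\zeta)-\zeta$, which vanishes at each $\kappa_a$ with derivative $-1$. Only repeated indices contribute to the residue formula. Cyclically consecutive indices are distinct, so

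$$\chi[\kappa_{a_1},\dots,\kappa_{a_4}]=-\frac{\mathbf 1_{a_1=a_3}}{(\kappa_{a_1}-\kappa_{a_2})(\kappa_{a_1}-\kappa_{a_4})}-\frac{\mathbf 1_{a_2=a_4}}{(\kappa_{a_2}-\kappa_{a_1})(\kappa_{a_2}-\kappa_{a_3})}.$$

Hence $Q_4(\chi)\approx-\frac12\sum_a\psi(S_a^2)$.

We now know that $\psi(E_a)$, $\psi(S_a)$ and $\sum_a\psi(S_a^2)$ differ negligibly from their original values. Originally $S_a^\circ=c_aE_a^\circ$, where

$$c_i=-c_j=\frac{\gamma^2\kappa_i\kappa_j}{\kappa_i-\kappa_j}$$

and all other $c_a$ vanish. Expanding the square gives

$$\sum_a\psi\big((S_a-c_aE_a)^2\big)\approx0. \tag{16}$$

For each directed edge, put $U_{ab}=Y_{(a,b,\{a,b\})}/\gamma$. Also put

$$G=H^{-1}D,\qquad T(X)=\operatorname{tr}(GX),\qquad\|X\|_T=\|XG^{1/2}\|_2.$$

Write $X\simeq X'$ when $\|X-X'\|_T$ is negligible. We have $T(E_a)\approx1$, and (13) gives $G^uU_{ab}G^{-u}=U_{ab}+O(\delta)$ for $|u|\le1$. So $T$ is cyclic, up to negligible error, on bounded-length products of the $U_{ab}$. The relation $\simeq$ is preserved by right multiplication by such products, and by left multiplication by any bounded operator.

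Types of color $e$ stay inside $[i,j]$, so all terms of $S_i/c_i$ and $S_j/c_j$ are positive semidefinite. In particular, $U_{ij}U_{ji}\le S_i/c_i$ and $U_{ji}U_{ij}\le S_j/c_j$. The functionals $\psi$ and $T$ agree within constant factors on positive operators. By (16), every directed edge therefore satisfies

$$U_{ab}^\dagger U_{ab}\le E_b+N_{ab},\qquad N_{ab}\simeq0, \tag{17}$$

with $N_{ab}$ Hermitian and bounded. Applying (17) one factor at a time shows that the product along any path of bounded length has $\|\cdot\|_T$ norm at most 1, up to negligible error.

### 5. The third coefficient determines every triangle

For a triangle $\Delta=\{a,b,c\}$ of the graph, put

$$\phi_\Delta=\operatorname{Re}T(U_{ab}U_{bc}U_{ca}),\qquad u_\Delta=r_ar_br_c(\phi_\Delta^\circ-\phi_\Delta).$$

Reordering the vertices changes $\phi_\Delta$ negligibly. By the path bound and Cauchy–Schwarz, $\phi_\Delta\le1$ up to negligible error. A flat triangle has $\phi_\Delta^\circ=1$, so it has $u_\Delta\ge0$ up to negligible error.

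By (G2), a balanced cycle of length three either has a single color or follows a triangle of the graph in the colors of its own edges. By (15), cycles of the first kind contribute pure double poles to $R_3$. The six cycles around $\Delta$ contribute

$$2\gamma^3r_ar_br_c\,\phi_\Delta\,\operatorname{sgn}\big[r_a(r_a-x),\,r_b(r_b-x),\,r_c(r_c-x)\big],$$

up to a negligible change in $\phi_\Delta$.

For $a<b$ and $x\in J_a$, the coefficient of $(r_a+r_b-x)^{-1}$ in this divided difference is $-2/V(a,b,c)$, where

$$V(a,b,c)=(r_b-r_a)(r_c-r_a)(r_c-r_b).$$

By (G1), triangles that do not contain the edge $\{a,b\}$ have no pole there. Comparing simple poles with the original ones gives, for every edge $\{a,b\}$,

$$\sum_{c:\ \{a,b,c\}\text{ a triangle}}\frac{u_{\{a,b,c\}}}{V(a,b,c)}\approx0. \tag{18}$$

Apply (18) to the edge $\{v_0,v_*\}$ of a wheel. This edge lies in exactly two triangles: a flat one through $v_1$, and the marked one through $v_{L-1}$. Since $v_0<v_1<v_*<v_{L-1}$, the two denominators have opposite signs. So marked triangles also have $u_\Delta\ge0$, up to negligible error.

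Now multiply (18) by $r_ar_b(r_b-r_a)$ and sum over edges. The identity

$$r_ar_b(r_b-r_a)+r_br_c(r_c-r_b)+r_cr_a(r_a-r_c)=V(a,b,c)$$

gives $\sum_\Delta u_\Delta\approx0$. Every term is nonnegative up to negligible error, so

$$\phi_\Delta\approx\phi_\Delta^\circ\qquad\text{for every triangle }\Delta. \tag{19}$$

### 6. Recovering the measurements

On a flat triangle, $U_{ab}U_{bc}$ and $U_{ac}$ have $\|\cdot\|_T$ norm at most 1 and real inner product 1, up to negligible error. Hence

$$U_{ab}U_{bc}\simeq U_{ac},\qquad\|U_{ac}\|_T\approx1.$$

Every edge lies in a flat triangle. The bounded positive operator $E_b+N_{ab}-U_{ab}^\dagger U_{ab}$ from (17) therefore has negligible $T$-value, and so does its square. Thus $U_{ba}U_{ab}\simeq E_b$ on every edge.

Let $W_p$ now be the product of the model's $U_{ab}$ around the $p$th 4-cycle, starting at $o$. Let $W_w$ be the corresponding product for a word $w$. The flat triangles attached to $w$ give

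$$U_{v_jv_{j+1}}\simeq U_{v_jo_j}U_{o_jo_{j+1}}U_{o_{j+1}v_{j+1}}\quad(j<L),\qquad U_{v_*v_{j+1}}\simeq U_{v_*v_j}U_{v_jv_{j+1}}\quad(j<L-1).$$

Substituting and canceling shows that the product around the marked triangle is $\simeq XW_wX^\dagger$, where $X=U_{v_*v_0}U_{v_0o}$ and $X^\dagger X\simeq E_o$. By (19),

$$\operatorname{Re}T(W_w)\approx\operatorname{tr}(W_w^\circ)/N_0\qquad(w=p\text{ or }pq). \tag{20}$$

We have $W_p^\dagger W_p\simeq W_pW_p^\dagger\simeq E_o$. The word $pp$ gives $\operatorname{Re}T(W_p^2)\approx1$, so $W_p\simeq W_p^\dagger$. The Hermitian operators $A_p=(2E_o-W_p-W_p^\dagger)/4$ therefore satisfy

$$A_p^2\simeq A_p,\qquad T(A_p)\approx\frac{\operatorname{tr}P_p}{N_0},\qquad T(A_pA_q)\approx\frac{\operatorname{tr}(P_pP_q)}{N_0}.$$

Fix one measurement group, and work on the range of $E_o$. Expanding $\|\sum_pA_p-E_o\|_T^2$ shows that $\Sigma:=\sum_pA_p^2\simeq E_o$, where both sums run over the group. Put

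$$\Lambda=\max(\Sigma,1)^{-1/2},\qquad M_p=\Lambda A_p^2\Lambda.$$

Functional calculus gives $\Lambda\simeq E_o$ and $\sum_pM_p\le E_o$. Moreover, $M_p\simeq\Lambda A_p^2\simeq A_p^2\simeq A_p$. Add $I-\sum_pM_p$ to one operator of the group, so that the group sums to $I$.

Let $\xi=E_oG^{1/2}$, so that $\|\xi\|_2\approx1$. Both $M_p\xi-A_p\xi$ and $A_p\xi-\xi A_p$ have negligible Hilbert–Schmidt norm. Regarding $\xi$ as a vector in $\mathbb C^d\otimes\mathbb C^d$, we get

$$\langle\xi|M_p\otimes M_q^T|\xi\rangle=\operatorname{tr}(M_p\xi M_q\xi)\approx T(A_pA_q)\approx\frac{\operatorname{tr}(P_pP_q)}{N_0}.$$

Normalizing $\xi$ proves (5). ∎

## Appendix B: Auxiliary Estimates

The first lemma is of the kind used in [8]. The last adapts standard analytic perturbation theory [14] to relative perturbations.

**Lemma 1:** *If $X$ is Hermitian and $E$ is a projection with $\operatorname{tr}EX\ge\operatorname{tr}X_+-\eta$, then $\|EX-X_+\|_1\le\sqrt{\eta\|X\|_1}$.*

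*Proof.* The numbers $\eta_1=\operatorname{tr}(I-E)X_+$ and $\eta_2=\operatorname{tr}EX_-$ sum to at most $\eta$. Since $EX-X_+=-(I-E)X_+-EX_-$, Cauchy–Schwarz bounds its trace norm by

$$\sqrt{\eta_1\operatorname{tr}X_+}+\sqrt{\eta_2\operatorname{tr}X_-}\le\sqrt{\eta\|X\|_1}.\qquad∎$$

**Lemma 2:** *If $D=\operatorname{diag}(\mu_\alpha)$ is positive definite, then every matrix $X$ satisfies*

$$\|X\|_1^2\le4\operatorname{tr}D\sum_{\alpha,\beta}\frac{|X_{\alpha\beta}|^2}{\mu_\alpha+\mu_\beta}.$$

*Proof.* Write $X=DL+LD$, with $L_{\alpha\beta}=X_{\alpha\beta}/(\mu_\alpha+\mu_\beta)$. Then $\|X\|_1\le\|D^{1/2}\|_2(\|D^{1/2}L\|_2+\|LD^{1/2}\|_2)$. The square of each of the last two norms is at most the displayed sum. ∎

**Lemma 3:** *Suppose $F$ is holomorphic and bounded by 1 on the unit disc, and $|F|\le\eta\le1$ on $(-1,1)$. Then its Taylor coefficients of order at most $n$ are bounded by $K\eta^{1/(n+1)}$, with $K$ computable from $n$.*

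*Proof.* Put $u=\frac12\eta^{1/(n+1)}$. By Cauchy's estimate, the Taylor polynomial of degree $n$ is bounded by $\eta+2u^{n+1}\le2\eta$ on $[-u,u]$. Interpolation at $n+1$ equally spaced points bounds its $j$th coefficient by $O_n(\eta/u^j)$. ∎

We apply this lemma, after rescaling, to differences of functions.

**Lemma 4:** *Let $D$ be positive definite, let $A$ be a Hermitian matrix commuting with $D$ whose eigenvalues have modulus at least $b>0$, and let $Y$ be Hermitian. Put $C=D^{1/2}YD^{1/2}$. Then $\|AD+zC\|_1$ extends holomorphically from real $z$ to the disc $|z|\,\|Y\|<b$, where it is bounded by $(\|A\|+b)\operatorname{tr}D$. Its Taylor coefficients of order $n\ge1$ are given by (11), with $\lambda_\alpha$ the eigenvalues of $AD$.*

*Proof.* Put $X=AD+zC$. For real $u$,

$$X-iu=D^{1/2}\big(A-iuD^{-1}+zY\big)D^{1/2}.$$

The matrix $A-iuD^{-1}$ is normal, and its eigenvalues have modulus at least $b$. So $X$ has no eigenvalue on the imaginary axis when $z$ is in the disc.

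Let $\operatorname{sgn}\zeta$ denote the sign of $\operatorname{Re}\zeta$. Then $\operatorname{tr}(X\operatorname{sgn}X)$ is holomorphic in $z$ and equals $\|X\|_1$ for real $z$. Its modulus is at most the sum of the moduli of the eigenvalues of $X$, hence at most $\|X\|_1\le(\|A\|+b)\operatorname{tr}D$.

Its derivative is $\operatorname{tr}(C\operatorname{sgn}X)$. Expanding the resolvent shows that the coefficient of $z^{n-1}$ in this derivative is

$$\frac1{2\pi i}\oint\operatorname{sgn}(\zeta)\operatorname{tr}\Big[\big((\zeta-AD)^{-1}C\big)^n\Big]\,d\zeta,$$

where the contour surrounds the spectrum of $AD$ and avoids the imaginary axis. The contour formula for divided differences now gives (11). ∎
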